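\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}

\title{\small\bf EXISTENCE AND NON-UNIQUENESS OF SOLUTIONS TO A DIFFERENTIAL GREEDY MAXIMIZATION PROBLEM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kruk's greedy maximizer $F(t)$ for a resource sharing network need not be monotone in time. He proposed a differential version of its construction and left the existence of solutions open. We formulate the corresponding discontinuous equation and prove that it has a global solution for every network and all bi-Lipschitz data. We then show that it is ill posed: on a network with four resources and eight routes, an open set of such data admits two solutions. For bi-Lipschitz data in a Denjoy--Carleman class with log-convex weights, uniqueness holds on every network if and only if the class is quasianalytic. The same condition is necessary and sufficient for $F$ always to be monotone near zero. In particular, the local monotonicity asserted in Kruk's preprint for $C^1$ data fails even for $C^\infty$ data.
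\end{abstract}

\section{Introduction}

Since the work of Rybko and Stolyar \cite{rs} and Dai \cite{dai}, much of the analysis of queueing networks has been carried out on their fluid models. Under the Earliest Deadline First (EDF) discipline, the state of such a model is described by its frontiers, i.e., the earliest deadlines of the fluid still waiting. When jobs visit one server at a time, existence and uniqueness results for EDF fluid equations are available, see Atar and Shadmi \cite{as}. For networks in which a flow occupies several resources simultaneously, Kruk \cite{k} described the frontiers by a mapping $F$, obtained by maximizing the consecutive minima of a vector over a time-dependent set. In \cite{k2} he studied the related locally edge minimal fluid models, proving their uniqueness under suitable assumptions and their stability in the strictly subcritical case.

Frontiers cannot move backwards, so $F$ describes a fluid model only while it is nondecreasing. It is shown in \cite{k} that this is the case near zero for linear data, but not always for later times. Section 5.3 of \cite{k} asserts that the local result extends to $C^1$ data with positive derivatives. For Lipschitz data, Section 6 of \cite{k} proposes to compute the derivatives of the frontiers greedily, as in the linear case, and to integrate them. The resulting equation has a discontinuous right-hand side, and its solvability is left open there.

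In this paper we determine how far this programme can be carried. Solutions exist for all data satisfying the two-sided Lipschitz condition of \cite{k}. Our main construction shows that they need not be unique, and that no solution concept can extend the piecewise linear theory continuously. Smoothness does not help. Among the Denjoy--Carleman classes, exactly the quasianalytic ones guarantee uniqueness, and exactly the same ones guarantee local monotonicity of $F$. The $C^1$ assertion mentioned above is therefore incorrect as stated.

Several ideas used below have a history. Describing max-min fair vectors by bottlenecks is classical \cite{bg}. The proof of existence turns weak convergence into strong convergence by extremality, in the spirit of Visintin \cite{vis}. A growing cycle with a mirror symmetry appears in \cite{rs}, and cycles accumulating at the initial time give non-uniqueness in the Skorokhod problem, see Mandelbaum \cite{man} and Bernard and El Kharroubi \cite{bek}. In impact mechanics, uniqueness likewise fails for smooth data (Schatzman \cite{sch}) and holds for analytic data (Ballard \cite{bal}). Those examples concern other equations and use a time-dependent input. Here every resource has unit capacity, so the network has to generate its own forcing.

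\subsection{Notation}

We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, $a^+=a\vee0$ and $a^-=(-a)^+$. Vectors are compared componentwise, while $\prec$ and $\preceq$ denote the lexicographic order on $\R^2$. Step functions are right-continuous. Step functions and piecewise linear functions have finitely many pieces in each bounded interval.

We use two standard facts without further comment. Two Lipschitz functions have equal derivatives almost everywhere (a.e.) on the set where they agree. If $X$ is Lipschitz and nondecreasing and $\rho$ is bounded and Borel, then $\int_s^t\rho(X)\dot X=\int_{X(s)}^{X(t)}\rho$.

\section{The differential problem}

\subsection{The mapping $F$}

A \emph{network} consists of routes $i\in{\bf I}=\{1,\dots,I\}$, resources $j\in{\bf J}=\{1,\dots,J\}$ and distinct nonempty sets $G_j$ covering ${\bf I}$, where $G_j$ is the set of routes using $j$. The \emph{data} are functions $h_i:\R\to[0,\infty)$, $i\in{\bf I}$, vanishing on $(-\infty,x_i^*]$ for some $x^*_i\le0$. Throughout the paper, data are assumed to be \emph{bi-Lipschitz}: for some $\kappa>0$,
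\begin{equation}\label{lip}
\kappa(y-x)\le h_i(y)-h_i(x)\le\kappa^{-1}(y-x),\qquad x_i^*\le x\le y,\quad i\in{\bf I}.
\end{equation}
This is the condition of \cite[Theorem 5.4]{k}. Let $\rho_i:[x_i^*,\infty)\to[\kappa,\kappa^{-1}]$ be a Borel version of the density $h_i'$.

For $t\ge0$, the vector $F(t)$ is the greedy maximizer of
\[
A_t=\Big\{a\in\R^I:\ a_i\le t,\ i\in{\bf I},\quad \sum_{l\in G_j}h_l(a_l)\le t,\ j\in{\bf J}\Big\}.
\]
It is constructed as follows \cite[Section 3.1]{k}. All coordinates are raised together until the level $t$ is reached or the constraint of some resource prevents a further increase. The routes using the saturated resources are fixed, and the procedure continues with the others. A route $i$ fixed at the level $f$ receives the value $F_i(t)=f\vee x_i^*$.

\begin{lemma}\label{l.static}
$F(t)$ is the only vector $a\in A_t$, $a\ge x^*$, with the following property. Each $i$ with $a_i<t$ belongs to a set $G_j$ such that $\sum_{l\in G_j}h_l(a_l)=t$ and $a_l=x_l^*$ for all $l\in G_j$ with $a_l>a_i$.
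\end{lemma}
\begin{proof}
For $a=F(t)$, take the resource at which $i$ was fixed. Suppose that $a\ne b$ both have the property. Among the $i$ with $a_i\ne b_i$, choose one minimizing $a_i\wedge b_i$, say with $a_i<b_i$. Then $a_i<t$. Let $j$ be the resource associated with $a$ and $i$. If $b_l<a_l$ for some $l\in G_j$, then $a_l>x_l^*$, so $b_l<a_l\le a_i$, contrary to the choice of $i$. Hence $\sum_{l\in G_j}h_l(b_l)>t$, a contradiction.
\end{proof}

\subsection{The differential algorithm}

The differential version is described in \cite{k} only in words. We make it precise by applying the computation of \cite[Section 5.1]{k} at the current state. For use in the proofs, we allow locally bounded Borel capacities $c_j(t)\ge0$. The problem of \cite{k} corresponds to $c_j\equiv1$.

Call $(t,x)$ \emph{admissible} if $t\geq 0$ and $x_i^*\le x_i\le t$ for all $i$. For such a pair, define $v=V(t,x)$ recursively. Let $S$ be the set of routes with no velocity assigned yet, and let $S_0$ consist of those $i\in S$ for which $x_i$ is least. Let $\beta$ be the least of the ratios
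\begin{equation}\label{ratio}
\frac{c_j(t)-\sum_{l\in G_j\setminus S}\rho_l(x_l)v_l}{\sum_{l\in G_j\cap S_0}\rho_l(x_l)},\qquad G_j\cap S_0\ne\emptyset .
\end{equation}
If $x_i=t$ on $S_0$ and $\beta\ge1$, put $v_i=1$ on $S_0$. Otherwise put $v_i=\beta$ on $G_j\cap S_0$ for each minimizing $j$. Repeat until $S=\emptyset$.

\begin{lemma}\label{l.V}
$V(t,x)$ is the only vector $v\ge0$ such that

{\rm(a)} $\sum_{l\in G_j}\rho_l(x_l)v_l\le c_j(t)$ for all $j$, and $v_i\le1$ whenever $x_i=t$;

{\rm(b)} each $i$ with $(x_i,v_i)\ne(t,1)$ belongs to a set $G_j$ for which equality holds in {\rm(a)} and $v_l=0$ for all $l\in G_j$ with $(x_i,v_i)\prec(x_l,v_l)$.
\end{lemma}
\begin{proof}
The numerators in \eqref{ratio} remain nonnegative, which gives (a). A step cannot decrease any of the remaining ratios at the same level, so the pairs $(x_i,v_i)$ are produced in lexicographic order. A minimizing resource is exhausted, so its routes treated later get zero velocity. This gives (b).

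Let $v\ne w$ both satisfy (a) and (b). Among the $i$ with $v_i\ne w_i$, choose one with $(x_i,v_i\wedge w_i)$ least, say with $v_i<w_i$. Then $(x_i,v_i)\neq(t,1)$. Take $j$ from (b) for $v$ and $i$. If $w_l<v_l$ for some $l\in G_j$, then $(x_l,w_l)\prec(x_l,v_l)\preceq(x_i,v_i)$, which is impossible. Thus $w$ violates (a) at $j$.
\end{proof}

\begin{definition}
A \emph{solution} on a time interval is a locally Lipschitz function $X$ such that $(t,X(t))$ is always admissible and $\dot X(t)=V(t,X(t))$ a.e. The \emph{differential greedy problem} is to find a solution on $[0,\infty)$ with $c_j\equiv1$ and $X(0)=x^*$.
\end{definition}

By Lemma \ref{l.V}, an admissible, locally Lipschitz path is a solution if and only if it is nondecreasing and, for a.e.\ $t$,
\begin{itemize}
\item[(S1)] $\sum_{l\in G_j}(h_l\circ X_l)'(t)\le c_j(t)$ for all $j$;
\item[(S2)] each $i$ with $X_i(t)<t$ has a \emph{bottleneck}, i.e., a resource $j$ such that $i\in G_j$, equality holds in (S1), and $\dot X_l(t)=0$ for all $l\in G_j$ with $X_l(t)>X_i(t)$.
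\end{itemize}
These conditions do not depend on the versions of $\rho_i$. They express the EDF principle: a route with waiting fluid is held back by a resource that is fully occupied with fluid at least as urgent.

\subsection{Overview of the main results}

In Section \ref{s.ex} we show that the differential greedy problem always has a solution (Theorem \ref{t.ex}). In Section \ref{s.un} we prove that for quasianalytic data it is unique and agrees with $F$ near zero (Theorem \ref{t.un}). Section \ref{s.non} contains the counterexamples. Theorem \ref{t.main} gives an open set of data with two solutions, and Corollary \ref{c.disc} rules out continuous dependence on the data. Theorem \ref{t.dc} shows that neither conclusion of Section \ref{s.un} extends to any non-quasianalytic Denjoy--Carleman class.

\section{Existence}\label{s.ex}

\begin{theorem}\label{t.ex}
For every network, all bi-Lipschitz data, all capacities and every admissible $(t_0,x)$, there is a solution on $[t_0,\infty)$ with $X(t_0)=x$.
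\end{theorem}

Condition (S2) is not convex in the velocities, since a route may alternate between bottlenecks. To pass to the limit in it, we show that the velocities converge strongly.

\begin{lemma}\label{l.closed}
Let $X^n$ be solutions on $[t_0,T]$ for densities $\rho^n$ with common $x^*$ and $\kappa$, and for uniformly bounded capacities $c^n$. Suppose that $\rho^n\to\rho$ in $L^1_{loc}$ and $c^n\to c$ in $L^1[t_0,T]$. Then a subsequence of $X^n$ converges uniformly to a solution for $\rho$ and $c$.
\end{lemma}
\begin{proof}
The paths are uniformly bounded and, by (S1), equi-Lipschitz. We may thus assume that $X^n\to X$ uniformly and $\dot X^n\to\dot X$ weakly-$*$ in $L^\infty$. Put $r_i(t)=\rho_i(X_i(t))$. Let $Z\subset[x_i^*,\infty)$ be a compact interval containing the ranges of all $X_i^n$. For $g$ continuous on $Z$,
\[
\int|\rho^n_i(X^n_i)-r_i|\dot X^n_i\le\int_Z|\rho_i^n-g|+\int|g(X_i^n)-g(X_i)|\dot X_i^n+\int|g(X_i)-r_i|\dot X_i^n .
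\]
The upper limit of the right-hand side is at most $2\int_Z|\rho_i-g|$, which can be made arbitrarily small. Hence
\[
\varepsilon_n:=\sum_j|c^n_j-c_j|+\sum_i|\rho^n_i(X^n_i)-r_i|\dot X^n_i\longrightarrow0\quad\mbox{in }L^1 .
\]
By weak convergence, $X$ satisfies (S1).

Let $Y^n_1\le\dots\le Y^n_I$ and $Y_1\le\dots\le Y_I$ be the ordered coordinates of $X^n$ and $X$, and put $e^n_k=\dot Y^n_k-\dot Y_k$. These functions are uniformly bounded and $\int e^n_k\to0$. Let $E_n$ be the set of times at which every strict inequality among $X_1(t),\dots,X_I(t),t$ remains true with $X^n$ in place of $X$. Each $t$ lies in $E_n$ for large $n$, so the measure of the complement of $E_n$ tends to zero. We claim that, a.e.\ on $E_n$,
\begin{equation}\label{key}
\kappa\,(e^n_k)^-\le\varepsilon_n+\kappa^{-1}\sum_{m<k}|e^n_m| .
\end{equation}

For $t\in E_n$, a permutation $\pi$ sorting $X^n(t)$ also sorts $X(t)$. Outside a null set of times, we therefore have $e^n_m=\dot X^n_{\pi(m)}-\dot X_{\pi(m)}$ for all $m$. Let $i=\pi(k)$. If $X^n_i(t)=t$, then $X_i(t)=t$, and $e^n_k=0$ at almost all such times. Otherwise let $j$ be a bottleneck of $i$ for $X^n$, and let $L=\{l\in G_j:X^n_l(t)\le X^n_i(t)\}$. By (S2) for $X^n$ and (S1) for $X$,
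\[
\sum_{l\in L}r_l(\dot X^n_l-\dot X_l)\ge-\varepsilon_n .
\]
If $X^n_l(t)=X^n_i(t)$, then $X_l(t)=X_i(t)$ and $\dot X^n_l-\dot X_l=e^n_k$. Every other $l\in L$ equals $\pi(m)$ for some $m<k$. This proves \eqref{key}.

Since $|e|=e+2e^-$, induction on $k$ gives $e^n_k\to0$ in $L^1$. Hence $\dot X^n\to\dot X$ in $L^1$. Along a subsequence, $\dot X^n\to\dot X$ and $\varepsilon_n\to0$ a.e. At almost every $t$ with $X_i(t)<t$, some $j$ is a bottleneck of $i$ for infinitely many terms of this subsequence, and hence also for $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.ex}]
First let $\rho_i$ and $c_j$ be step functions, and put $v=V(t_0,x)$. For small $t-t_0>0$, the coordinates of $x+(t-t_0)v$ are ordered as the pairs $(x_i,v_i)$, and the densities and capacities along this path are constant. By Lemma \ref{l.V}, the path is a solution on a short interval. By Zorn's lemma it has a maximal extension. The extension is global, because at a finite endpoint it would have a limit and could be continued.

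In the general case, approximate $\rho$ and $c$ by step functions with the same bounds and apply Lemma \ref{l.closed} on successive intervals of unit length.
\end{proof}

\section{Uniqueness in the quasianalytic case}\label{s.un}

A \emph{weight sequence} is a log-convex sequence $M=(M_n)$ with $1=M_0\le M_1$. The Denjoy--Carleman class $C^M$ consists of the smooth functions $g$ on open intervals such that, on each compact subinterval, $|g^{(n)}|\le K^{n+1}n!\,M_n$ for some $K$ and all $n\ge0$. We recall its classical properties, see \cite{kom,thi}. It contains the real analytic functions, which correspond to $M\equiv1$. It is closed under sums, products, composition and inversion of functions with non-vanishing derivative. The class is called \emph{quasianalytic} if a function in it with zero Taylor series at a point vanishes identically. By the Denjoy--Carleman theorem, this is the case if and only if
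\begin{equation}\label{qa}
\sum_{n\ge1}\frac{M_{n-1}}{nM_n}=\infty .
\end{equation}
Otherwise, $C^M$ contains nonnegative functions with arbitrarily small support that equal $1$ near a given point.

We say that the data are \emph{of class $M$} if they satisfy \eqref{lip} and each $h_i$ agrees on $[x_i^*,\infty)$ with a function in $C^M(\R)$. A function is \emph{right-regular} at a point if it agrees with a $C^M$ function in a right neighbourhood of that point. Under \eqref{qa}, Taylor's formula gives the following property.
\begin{itemize}
\item[(Q)] If $g$ is right-regular at $t_0$, then on some interval $(t_0,t_0+\delta)$ it is either identically zero or has no zeros. If, moreover, $g(t_0)=0$, then $g'$ has the same sign as $g$ there.
\end{itemize}

\begin{theorem}\label{t.un}
Assume \eqref{qa}.

{\rm(i)} Suppose that the bi-Lipschitz data $h_i$ and the primitives of the capacities $c_j$ are right-regular everywhere. Then a solution is determined by its initial value and is right-regular. This applies, in particular, to piecewise linear data with step capacities.

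{\rm(ii)} For data of class $M$, the solution of the differential greedy problem equals $F$ near zero. Hence $F$ is nondecreasing near zero.
\end{theorem}
\begin{proof}
(i) Let $X$ be a solution with $X(t_0)=x$. By continuity, it suffices to show that, just to the right of $t_0$, each $X_i$ equals a $C^M$ function whose germ depends only on $t_0$, $x$, $h$ and $c$. We work on a right neighbourhood of $t_0$, shrinking it finitely many times.

Suppose that the claim is known for the routes outside a nonempty set $S$, where initially $S={\bf I}$. Let $y=\min_{i\in S}x_i$ and $S_0=\{i\in S:x_i=y\}$. For each $j$ with $G_j\cap S_0\ne\emptyset$, put
\begin{gather*}
R_j(t)=\int_{t_0}^tc_j-\sum_{l\in G_j\setminus S}\big(h_l(X_l(t))-h_l(x_l)\big),\\
H_j(z)=\sum_{l\in G_j\cap S_0}\big(h_l(z)-h_l(y)\big),\qquad z\geq y.
\end{gather*}
By (S1), $R_j\ge0$. The functions $f_j=H_j^{-1}\circ R_j$ are right-regular. By (Q), the family consisting of the $f_j$ and the identity $t\mapsto t$ has a least member $f$, and $f(t_0)=y$. Applying (Q) to the nonnegative function $R_j-H_j\circ f$, we get
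\begin{equation}\label{sub}
R_j'\ge H_j'(f)f' .
\end{equation}

Let $m=\min_{i\in S_0}X_i$. The routes in $S\setminus S_0$ lie strictly above $m$. At a.e.\ $t$ with $m(t)<f(t)$, a route attaining this minimum has a bottleneck $j$, and so $R_j'\le H_j'(m)m'$. Together with \eqref{sub}, this yields
\[
f'-m'\le f'\Big(1-\frac{H_j'(f)}{H_j'(m)}\Big)\le K(f-m)
\]
for a constant $K$. Gronwall's inequality for $(f-m)^+$ shows that $m\ge f$.

If $f$ is the identity, then $X_i(t)=t$ for all $i\in S_0$. If $f=f_j$, then integration of (S1) gives
\[
\sum_{l\in G_j\cap S_0}\big(h_l(X_l)-h_l(y)\big)\le R_j=H_j(f),
\]
so $X_l=f$ for all $l\in G_j\cap S_0$. In both cases a route can be removed from $S$, and the claim follows by induction.

(ii) Put $u_j(t)=t-\sum_{l\in G_j}h_l(X_l(t))$. By (S1), $u_j\geq0$, so $X(t)\in A_t$. Choose $\delta$ so that (Q) applies on $(0,\delta)$ to all the functions $u_j$, $X_l-x_l^*$, $X_l-X_i$ and $t-X_i(t)$. Fix a time in $(0,\delta)$ at which (S2) holds, and let $j$ be a bottleneck of $i$ at that time. By (Q), on the whole of $(0,\delta)$ we have $u_j\equiv0$, and $X_l\equiv x_l^*$ for the routes $l\in G_j$ above $i$. Since the order of $X_1(t),\dots,X_I(t),t$ is constant there, Lemma \ref{l.static} gives $X=F$ on $(0,\delta)$. Also, $F(0)=x^*=X(0)$.
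\end{proof}

\section{Lack of uniqueness}\label{s.non}

\begin{theorem}\label{t.main}
Consider the network with $I=8$, $J=4$ and
\[
G_1=\{1,2,3,7,8\},\quad G_2=\{2,4,6,8\},\quad G_3=\{3,4,5,6,7\},\quad G_4=\{6,7,8\}.
\]
There are bi-Lipschitz data $h$ and $\epsilon>0$ with the following property. For all data $\tilde h$ with the same $x^*$ and with $|\tilde h_i'-h_i'|\le\epsilon$ a.e., the differential greedy problem has solutions $X^-$, $X^+$ such that
\[
\limsup_{t\downarrow0}\ |X^+(t)-X^-(t)|/t>0 .
\]
\end{theorem}

We first construct two solutions in a smaller network with variable capacities. These capacities will then be produced as the leftovers of more urgent routes.

\subsection{A bistable network}

The \emph{core network} has five routes and three resources, with
\[
G^0_1=\{1,2,3\},\qquad G^0_2=\{2,4\},\qquad G^0_3=\{3,4,5\}.
\]
We take $x^*=0$ and the constant densities $\rho^0=(1,1,12,1,1)$. In the core network we drop the constraint $X_i(t)\le t$, so that every route must have a bottleneck, and we allow negative times. Theorems \ref{t.ex} and \ref{t.un}(i) still apply, and so does Lemma \ref{l.closed} for bounded initial values. Indeed, on a compact interval the constraint can be made inactive by a shift of time. The core network is symmetric under the reflection $i\mapsto6-i$, $j\mapsto4-j$.

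The mechanism is as follows. Routes 2 and 3 compete for resource 1, and the lower one wins. Route 4 shares resource 2 with the former and resource 3 with the latter. If route 2 wins, route 4 loses service twice: first while route 2 is served, and again when route 3 catches up. The outcome of the competition is thus recorded, amplified, in the position of route 4. That route then competes with route 3 in the reflected network.

Let $\mu=9/4$ and
\[
z^-=(124,88,102,106,162),\qquad z^+=(108,104,102,106,162).
\]
Define the capacity vector $c^0$ on $[0,5)$ by the second column of the following table.
\[
\begin{array}{c|c|c|c}
k&c^0\mbox{ on }[k-1,k)&X(k)\mbox{ if }X(0)=z^-&X(k)\mbox{ if }X(0)=z^+\\ \hline
1&(12,12,24)&(124,100,102,106,186)&(108,104,103,118,162)\\
2&(302,604,302)&(125,125,125,132,186)&(125,125,125,156,162)\\
3&(118,0,0)&(243,125,125,132,186)&(243,125,125,156,162)\\
4&(34,34,0)&(243,159,125,132,186)&(243,159,125,156,162)\\
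5&(336,0,336)&(243,159,153,132,186)&(243,159,153,156,162)
\end{array}
\]
Extend it to $\R$ by $c^0_j(s+5)=\frac32c^0_{4-j}(s)$, so that $c^0(s+10)=\mu c^0(s)$.

\begin{lemma}\label{l.cycle}
There is a linear projection $\Pi$ of $\R^5$ such that, for both signs and all sufficiently small $d\in\R^5$, the solution for $\rho^0$, $c^0$ with $X(0)=z^\pm+d$ satisfies $X(10)=\mu z^\pm+\Pi d$.
\end{lemma}
\begin{proof}
The solution is unique by Theorem \ref{t.un}(i), so it suffices to exhibit a path satisfying (S1) and (S2). We begin with $d=0$ and verify the table.

\emph{Phase 1.} From $z^-$ take the velocity $(0,12,0,0,24)$. Route 2 stays strictly below routes 1, 3 and 4. From $z^+$ take the velocity $(0,0,1,12,0)$. Route 3 stays strictly below routes 1 and 2. In both cases all resources are saturated and route 5 is strictly highest. Resource 1 is a bottleneck of routes 1, 2 and 3, resource 2 of route 4, and resource 3 of route 5.

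\emph{Phase 2.} Use all of resource 1 to raise the lowest of $X_1,X_2,X_3$, moving tied coordinates together. It is then a bottleneck of these three routes. In both cases the final value of $X_1+X_2+12X_3$ is $1750=14\cdot125$. As $125$ is strictly above their starting values, all three routes end at this level.

Keep route 5 at rest and give the remainder of resource 3 to route 4, so that
\[
\dot X_4=302-12\dot X_3=\dot X_1+\dot X_2 .
\]
The load of resource 2 is at most $604$. The difference $X_4-X_2$ is positive and nondecreasing, and route 3 moves only when $X_3\le X_2$. Hence resource 3 is a bottleneck of route 4. This route gains $302-12\cdot23=26$ in the first case and $302-12\cdot22=38$ in the second. Route 5 remains strictly highest, so resource 3 is its bottleneck as well.

\emph{Phases 3, 4, 5.} The only moving route is, respectively, route 1, 2 and 3, with speed $118$, $34$ and $28$. All resources are saturated, and a resource of zero capacity is a bottleneck of all its routes. Resource 1 is a bottleneck of the moving route, and also of route 1, which is strictly highest in phases 4 and 5. In phase 5 we have $X_3<X_5$, so resource 3 is a bottleneck of route 5.

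The same description is valid for small $d$. The strict inequalities used above persist, and phase 2 still ends with $X_1=X_2=X_3$. Put
\[
p=(d_1+d_2+12d_3)/14,\qquad q=(12d_3+d_4+d_5)/14 .
\]
Phases 1, 3, 4 and 5 act as translations, while phase 2 changes the perturbation $d$ into $(p,p,p,d_4+12(d_3-p),d_5)$. By the last row of the table, the reflection of $X(5)$ is $\frac32z^\pm+\Lambda d$, where
\[
\Lambda d=(d_5,\ d_4+12(d_3-p),\ p,\ p,\ p).
\]
By symmetry and homogeneity, $X(10)=\mu z^\pm+\Lambda^2d$. The map $\Lambda$ interchanges $p$ and $q$, and $\Lambda^2d=(p,13p-12q,q,q,q)$. Hence $\Pi=\Lambda^2$ is a projection.
\end{proof}

\subsection{Two solutions issuing from one point}

The norm $\|d\|=|d|\vee|\Pi d|$ satisfies $\|\Pi d\|\le\|d\|$. Let $K^\pm\subset(0,\infty)^5$ be disjoint closed balls in this norm, centred at $z^\pm$ and so small that Lemma \ref{l.cycle} applies on them. Since $\mu>1$, the solution for $\rho^0$, $c^0$ starting in $K^\pm$ lies in the \emph{interior} of $\mu K^\pm$ at time $10$.

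\begin{lemma}\label{l.two}
There is $\eta\in(0,1/2)$ with the following property. Let the densities in the core network satisfy $|\rho_i-\rho^0_i|\le\eta$. Let $c\ge0$ be a capacity vector on $(-\infty,0]$ such that, for every $n\ge1$, the function $\hat c(s)=\mu^nc(s-10n)$ satisfies
\begin{equation}\label{close}
\hat c_j\le3000\ \mbox{ on }[0,10],\qquad\sum_{j=1}^3\int_0^{10}|\hat c_j-c^0_j|\le\eta .
\end{equation}
Then there are solutions $Y^\pm$ on $(-\infty,0]$ with $Y^\pm(-10n)\in\mu^{-n}K^\pm$ for all $n\ge0$. In particular, $Y^\pm(s)\to0$ as $s\to-\infty$.
\end{lemma}
\begin{proof}
For small $\eta$, every solution on $[0,10]$ with such densities and with capacities satisfying \eqref{close} leads from $K^\pm$ into $\mu K^\pm$. Otherwise, letting $\eta\to0$ in Lemma \ref{l.closed}, we would obtain a solution for $\rho^0$, $c^0$ that starts in $K^\pm$ and ends outside the interior of $\mu K^\pm$.

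If $Y$ is a solution for $\rho$, $c$, then $\mu^nY(\cdot-10n)$ is a solution for $\rho(\mu^{-n}\cdot)$, $\hat c$. Therefore $Y(-10n)\in\mu^{-n}K^\pm$ implies $Y(-10n+10)\in\mu^{-n+1}K^\pm$. By Theorem \ref{t.ex}, we may start a solution from $\mu^{-N}z^\pm$ at time $-10N$. Let $N\to\infty$ and use Lemma \ref{l.closed} with a diagonal argument.
\end{proof}

We will also change the clock. As long as the constraint $X_i(t)\le t$ is inactive, conditions (S1) and (S2) are preserved by an increasing, locally bi-Lipschitz substitution $t=\theta(s)$. A capacity $\gamma_j(t)$ then corresponds to the capacity $\gamma_j(\theta(s))\theta'(s)$.

\subsection{The Lipschitz case}

\begin{proof}[Proof of Theorem \ref{t.main}]
Let $c^1_j=c^0_j+\eta/60$ on $[0,10)$, and extend it to $\R$ by $c^1(s+10)=\mu c^1(s)$. The function $\theta(s)=\int_{-\infty}^s(c^1_1+c^1_2+c_3^1)$ maps $\R$ onto $(0,\infty)$. Define the data by
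\begin{align*}
x_i^*&=-1,&\rho_i&\equiv\rho^0_i,&i&=1,\dots,5,\\
x^*_{5+j}&=-2,&\rho_{5+j}(\theta(s)-2)&=c^1_j(s)/\theta'(s),&j&=1,2,3 .
\end{align*}
The densities take finitely many values, all positive, so \eqref{lip} holds.

Let $\tilde h$ be as in the theorem, with densities $\tilde\rho$. Put
\[
c_j(s)=\tilde\rho_{5+j}(\theta(s)-2)\,\theta'(s),\qquad\tilde\theta(s)=\int_{-\infty}^s(c_1+c_2+c_3).
\]
We have $|c_j-c^1_j|\le\epsilon\theta'$ and $\theta'(s+10)=\mu\theta'(s)$. Thus, for small $\epsilon$, Lemma \ref{l.two} applies to $c$ and the densities $\tilde\rho_i(\cdot-1)$, $i\le5$. Choose $s_0<0$ such that $\theta(s_0)<1$ and $Y_i^\pm(s_0)<1$ for all $i$. For $s\le s_0$, set
\[
X^\pm_i(\tilde\theta(s))=
\begin{cases}Y^\pm_i(s)-1,&i\le5,\\ \theta(s)-2,&i\ge6.\end{cases}
\]
All coordinates are negative, and routes 6, 7, 8 lie below the others.

On the clock $s$, every resource has capacity $\tilde\theta'=c_1+c_2+c_3$, and route $5+j$ is served at rate $c_j$. Hence resource 4 is saturated and is a bottleneck of its three tied routes. Resource $j\le3$ carries the two of these routes other than $5+j$, which leaves exactly $c_j$ for the routes in $G^0_j$. Since routes 6, 7, 8 are lowest, every bottleneck in the core network remains a bottleneck.

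Thus $X^\pm$ satisfy (S1) and (S2) with unit capacities. They are Lipschitz by (S1), tend to $x^*$ as $t\downarrow0$, and extend to $[0,\infty)$ by Theorem \ref{t.ex}. Finally, the times $t_n=\tilde\theta(-10n)$ are $O(\mu^{-n})$, while $|X^+(t_n)-X^-(t_n)|\ge\mu^{-n}\operatorname{dist}(K^+,K^-)$ for large $n$.
\end{proof}

One might hope to select the right solution by approximating the data with piecewise linear ones. This is not possible.

\begin{corollary}\label{c.disc}
On the network of Theorem \ref{t.main}, there are two sequences of piecewise linear data, with a common $\kappa$ and the same uniform limit, whose unique solutions converge on an interval $[0,T]$ to different limits.
\end{corollary}
\begin{proof}
Take $\tilde h=h$ above and let $h_i^{n,\pm}=(h_i-h_i(X_i^\pm(t_n)))^+$. The breakpoints of $h$ accumulate only at $-2$, so these data are piecewise linear. They converge uniformly to $h$. For $T=\theta(s_0)/2$ and large $n$, the path $X^\pm(t_n+\cdot)$ has negative coordinates on $[0,T]$ and is the solution for $h^{n,\pm}$ there. It converges to $X^\pm$.
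\end{proof}

\begin{remark}
The non-uniqueness is not caused by the exceptional null set in the definition of a solution. For $\tilde h=h$, Theorem \ref{t.un}(i) and the first part of the proof of Theorem \ref{t.ex} show that the right derivative of $X^\pm$ equals $V(t,X^\pm(t))$ at \emph{every} $t>0$. We do not claim that both solutions give fluid models that are locally edge minimal at time zero, as the models of \cite{k2} are.
\end{remark}

\subsection{The smooth case}

\begin{theorem}\label{t.dc}
For a weight sequence $M$, the following are equivalent.

{\rm(i)} The class $C^M$ is quasianalytic.

{\rm(ii)} For every network and all data of class $M$, the differential greedy problem has exactly one solution.

{\rm(iii)} For every network and all data of class $M$, the mapping $F$ is nondecreasing near zero.

\noindent If {\rm(i)} fails, then {\rm(ii)} fails with five resources and {\rm(iii)} fails with three.
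\end{theorem}

In particular, (ii) and (iii) fail in every Gevrey class $M_n=(n!)^{\gamma-1}$, $\gamma>1$. The counterexample to (iii) is short.

\begin{example}\label{e.c1}
Take the second network of \cite[Example 5.5]{k}, namely $G_1=\{1,3\}$, $G_2=\{2,4\}$, $G_3=\{3,4,5\}$. Let $\varphi\ge0$ be smooth, with $\varphi(0)=0$ and $|\varphi'|\le1/2$. Suppose that in every interval $(0,\delta)$ it has both zeros and positive values. One such function is $\epsilon e^{-1/t}(1+\cos(1/t))$, $t>0$, with $\epsilon$ small. Writing $y=(x+1)^+$, put
\[
h_1(x)=h_2(x)=\frac{y+\varphi(y)}2,\qquad h_3(x)=h_4(x)=\frac{y-\varphi(y)}2,\qquad h_5(x)=x^+ .
\]
For $0\le t\le1$, the vector $(t-1,t-1,t-1,t-1,\varphi(t))$ belongs to $A_t$ and saturates all three resources. By Lemma \ref{l.static}, it equals $F(t)$. Thus $F_5=\varphi$ is not monotone in any neighbourhood of zero.

These data satisfy the hypotheses of \cite[Section 5.3]{k}. The inductive step given there would show that the second level produced by the algorithm is $t-1+o(t)$. In fact, when $\varphi(t)>0$, resource 3 is not saturated at the first level, as it is in the linearized problem. Its spare capacity goes to route 5, and the second level is $\varphi(t)$.
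\end{example}

To place the examples in a given class we need oscillating flat functions. They are supplied by the next lemma, which is proved in the Appendix.

\begin{lemma}\label{l.flat}
If \eqref{qa} fails, then there are $T>0$ and a decreasing analytic diffeomorphism $\sigma:(0,T)\to(0,\infty)$ with the following property. For every $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta>0$, the real and imaginary parts of $e^{-\zeta\sigma(t)}$, extended by zero to $t\le0$, belong to $C^M$ on $(-\infty,T)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t.dc}]
By Theorem \ref{t.un}, (i) implies (ii) and (iii). Suppose that (i) fails. Let $\chi\in C^M$ be nonnegative, supported in $(-T,T)$ and equal to $1$ near zero. Example \ref{e.c1} with $\varphi=\epsilon\chi e^{-\sigma}(1+\cos\sigma)$ and small $\epsilon$ disproves (iii).

To disprove (ii), let $e^{10\alpha}=\mu$. Let $P_j$ be a Fej\'er mean of the $10$-periodic function $e^{-\alpha s}c^0_j(s)$, and put $c_j(s)=e^{\alpha s}P_j(s)$. On $[0,10)$ we have $c^0_j\le906$, and hence $0\le c_j\le906\mu<3000$. Fej\'er means converge in $L^1$, so if their order is large, Lemma \ref{l.two} yields solutions $Y^\pm$ for $\rho^0$ and $c$.

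The primitive $C_j(s)=\int_{-\infty}^sc_j$ is a finite linear combination of functions $e^{\zeta s}$ with $\operatorname{Re}\zeta=\alpha$. By Lemma \ref{l.flat}, the functions
\[
\varphi_j(t)=\epsilon\chi(t)\,C_j(-\sigma(t)),\qquad j=1,2,3,
\]
extended by zero outside $(0,T)$, belong to $C^M(\R)$. Choose $\epsilon>0$ so that $|\varphi_j'|\le1/16$.

Consider the network with eleven routes and
\[
G_j=G_j^0\cup\{5+j,10\}\quad(j\le3),\qquad G_4=\{6,7,8,9\},\qquad G_5=\{10,11\}.
\]
Let $h_i(x)=\rho^0_i(x+1)^+$ for $i\le5$. Writing $y=(x+2)^+$, let
\[
h_{5+j}=\frac y4-\varphi_j(y)\quad(j\le3),\qquad h_9=\frac y4+\sum_{j=1}^3\varphi_j(y),\qquad h_{10}=\frac{3y}4,\qquad h_{11}=\frac y4 .
\]
These data are of class $M$. For small $t>0$, set $X_i^\pm(t)=t-2$ for $i\ge6$, and $X^\pm_i(t)=\epsilon Y_i^\pm(-\sigma(t))-1$ for $i\le5$.

The routes $i\ge6$ are tied and lowest. They saturate resources 4 and 5, which are their bottlenecks. On resource $j\le3$ they leave the capacity $\varphi_j'(t)$, which corresponds to $\epsilon c_j$ on the clock $s=-\sigma(t)$. By homogeneity, $\epsilon Y^\pm$ are solutions in the core network with these capacities. As in the proof of Theorem \ref{t.main}, $X^\pm$ extend to two different solutions of the differential greedy problem.
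\end{proof}

\section{Further research directions}

We do not know whether four resources are necessary in Theorem \ref{t.main}. More generally, it would be of interest to characterize the networks on which uniqueness holds for all bi-Lipschitz data.

The lower bound in \eqref{lip} enters the proof of existence through \eqref{key} and the Lipschitz estimate on the paths. Data with flat spots or atoms would require a formulation in terms of the transmitted masses.

Finally, suppose that a stochastic network has fluid limits satisfying (S1) and (S2). For the data of Theorem \ref{t.main}, Corollary \ref{c.disc} suggests that microscopic fluctuations at the start may decide which solution is followed. One may ask whether the fluid limit is then random.

\section{Appendix: Proof of Lemma \ref{l.flat}}

The numbers $a_n=M_{n-1}/M_n$ are nonincreasing and $\sum a_n/n<\infty$. Hence
\[
\tau(z)=\sum_{n\ge1}\frac{a_n}{n+z}
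\]
is holomorphic for $\operatorname{Re}z>-1$. It maps $(0,\infty)$ onto $(0,T)$, where $T=\tau(0)$, with negative derivative. Let $\sigma$ be the inverse of this restriction.

Fix $\zeta$ and put
\[
\delta=\frac18\wedge\frac{\operatorname{Re}\zeta}{2|\zeta|},\qquad b=1\wedge\frac{\operatorname{Re}\zeta}4 .
\]
Let $s\ge1$ and $t=\tau(s)$. On the disc $D=\{|z-s|\le\delta s\}$, each ratio $(n+z)/(n+s)$ is within $\delta$ of $1$. Termwise comparison gives
\[
|\tau'(z)-\tau'(s)|\le\big((1-\delta)^{-2}-1\big)|\tau'(s)|\le\tfrac12|\tau'(s)| .
\]
Thus $\tau$ is injective on $D$. By Rouch\'e's theorem, $\tau(D)$ contains the open disc of radius $r=\delta s|\tau'(s)|/2$ about $t$. On the latter disc, $\sigma$ extends holomorphically with values in $D$, and so $\operatorname{Re}(\zeta\sigma)\ge2bs$. Cauchy's estimate yields
\begin{equation}\label{cauchy}
\big|(e^{-\zeta\sigma})^{(n)}(t)\big|\le n!\,r^{-n}e^{-2bs}.
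\end{equation}

For any $l\ge1$, keeping only the first $l\wedge\lfloor s\rfloor$ terms of the series, we get
\[
s|\tau'(s)|=\sum_{k\ge1}\frac{a_ks}{(k+s)^2}\ge\frac{a_l\,(l\wedge\lfloor s\rfloor)}{4s}\ge\frac{a_l}8\Big(1\wedge\frac ls\Big).
\]
Consequently,
\[
r^{-1}\le\frac{16}{\delta b\,a_l}\Big(1\vee\frac{bs}l\Big),\qquad l\ge1 .
\]
Multiply these inequalities for $l=1,\dots,n$. We have $a_1\cdots a_n=1/M_n$. The product of the last factors equals $(bs)^k/k!$ for some $k\le n$, so it is at most $e^{bs}$. By \eqref{cauchy},
\[
\big|(e^{-\zeta\sigma})^{(n)}(t)\big|\le\Big(\frac{16}{\delta b}\Big)^n n!\,M_n\,e^{-b\sigma(t)},\qquad0<t\le\tau(1).
\]
All derivatives therefore tend to zero as $t\downarrow0$, and the extension by zero is of class $C^M$ near the origin. Elsewhere it is analytic. \qed

\end{document}
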